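# Hardness of Finding Small Monadic Decompositions with an SMT Solver

Claude

*Autonomous unpublished manuscript*

### (with Applications to Learning and Knowledge Compilation)

**Abstract.** We study the problem of rewriting a quantifier-free formula $\varphi(x,y)$ as a short disjunction of products $\alpha(x)\wedge\beta(y)$. For integer linear arithmetic in fixed dimension, Markgraf, Stan and Lin use an SMT solver to find such a monadic decomposition in time polynomial in the size of the best one. They ask about an extension to modulo constraints. We show that no extension with this guarantee exists, already for two variables, unless the polynomial hierarchy collapses. More precisely, it is $\Sigma_2^p$-hard to distinguish formulas of length $N$ that have a decomposition of length $N$ from formulas that need $2^{N^{\Omega(1)}}$ products of arbitrary sets. The same holds for bit-vectors, and for linear arithmetic without modulo constraints over two blocks of variables. We extend the gap to nested products, which rules out output-polynomial compilation into nondeterministic automata or DNNF with a SAT oracle, under the same assumption. Our construction also shows that minimizing any of these representations is $\Sigma_2^p$-complete, and it gives an unconditional exponential lower bound for learning with membership, equivalence and subset queries.

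## 1 Introduction

Consider a verification tool that holds a quantifier-free formula $\varphi(x,y)$ and needs to treat $x$ and $y$ separately, for instance to eliminate a quantifier or to simplify a string constraint. It can do so by computing a *monadic decomposition* [22] in disjunctive form,
$$\varphi(x,y)\ \equiv\ \bigvee_{i=1}^{r}\alpha_i(x)\wedge\beta_i(y).$$
Some formulas need exponentially many disjuncts [16], so the tool cannot always be fast. The natural goal is an *output-polynomial* algorithm, one that is fast whenever a short decomposition exists. Even checking a decomposition is coNP-hard, so the algorithm should be allowed to call an SMT solver at unit cost.

Markgraf, Stan and Lin [18] reach this goal for integer linear arithmetic without modulo constraints, over any fixed number of variables. There a decomposition is a union of cubes, which they learn from queries that the solver answers. The first research direction they propose is to allow modulo constraints. González, Hermo and Lin [12] recently gave a polynomial-time learner for a class of unions of residue classes in dimension one.

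In this paper, we ask whether output-polynomial decomposition is possible beyond cubes, by learning or by any other method. *We answer this in the negative*, unless the polynomial hierarchy collapses.

Earlier lower bounds do not settle this question. Deciding whether a quantifier-free Presburger formula is decomposable is coNP-complete [16]. Covering an explicitly listed relation by few products is NP-hard to approximate [7]. A solver makes both problems easy. Hardness that survives a solver is known for minimizing DNF formulas, with polynomial gaps [21, 9], and for exactly minimizing general formulas [6, 17]. These results depend on the syntax of the output, whereas a product may have arbitrary sets as its factors. There is also a positive result pointing the other way. With an NP oracle and randomness, any Boolean function with a short formula can be learned as a polynomial-size majority of formulas [5]. A lower bound must therefore exploit the fact that the output is a union of products.

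The same question arises in knowledge compilation. A circuit in decomposable negation normal form (DNNF) [8] is built from unions and Cartesian products, nested and shared freely. Exponential lower bounds on DNNF size are known [4], but they do not say whether a small DNNF can be found when one exists. For nondeterministic automata accepting finite languages, minimization is known to be DP-hard and in $\Sigma_2^p$ [14].

**Contributions.** Our main result is an exponential gap. It is $\Sigma_2^p$-hard to tell whether a formula of length $N$ has a decomposition of length at most $N$, or needs $2^{N^{\Omega(1)}}$ products. We prove this for linear arithmetic over two blocks of variables (Theorem 1), and for two variables that are either bit-vectors or integers with modulo constraints (Theorem 2). We then obtain the same gap between nondeterministic ordered decision diagrams and DNNF (Theorem 3).

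We give three applications.

- For each of these representations, an output-polynomial algorithm with an NP oracle exists if and only if $\mathrm{PH}=\mathrm{P}^{\mathrm{NP}}$ (Theorem 4).
- Minimizing a given representation is $\Sigma_2^p$-complete, and hard to approximate within a factor $N^{\Omega(1)}$ (Theorem 5).
- In the query model of [18], learning in dimension two with modulo constraints has exponential cost. This needs no complexity assumption (Theorem 6).

The reduction starts from a sentence $\exists u\,\forall v\,R(u,v)$. Each of $x$ and $y$ holds a vector. The formula accepts when the two vectors are equal, and rejects only when they are almost opposite. Each candidate $u$ names a few half-spaces that separate these two cases, except on some pairs. A given pair is exceptional for only a few candidates, and list decoding finds them all. The formula rejects a pair only if it carries a refutation of every listed candidate. A true witness $u$ cannot be refuted, so its half-spaces give a short decomposition. If there is no witness, concentration of measure shows that every large product contains a rejected pair.

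Several ingredients come from earlier work. Accepting every input with a locally visible fault is a device of Angluin and Kharitonov [3]. Almost opposite vectors define Borsuk-type graphs, which have long been used to separate colourings from their relaxations (see [11]). Creating a $\Sigma_2^p$ gap by limiting the number of surviving candidates goes back to Umans' use of dispersers [21]. We hide the refutations with the inner-product technique of Göös et al. [13].

**Organization.** Section 2 fixes notation. Section 3 gives the construction and its analysis. Section 4 extends it to two variables and to nested products. Applications are in Section 5, and open questions in Section 6. Two standard Fourier arguments are given in the appendix.

## 2 Preliminaries

We write $[a,b]$ for an interval of integers and $\log$ for the base 2 logarithm. The *density* of a subset of a finite set is its relative size. Constants in formulas are written in binary.

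**Products and decompositions.** A *product* is a set $A\times B$. The *width* of a binary relation $X$ is the least number of products whose union is $X$. No restriction is placed on their factors. A *decomposition* of $\varphi(\bar x,\bar y)$ is an equivalent formula $\bigvee_i\alpha_i(\bar x)\wedge\beta_i(\bar y)$ in the same logic. Its length is at least the width of the relation defined by $\varphi$.

We consider Boolean combinations of three kinds of atoms.

- **LIN:** linear inequalities over two blocks $\bar x,\bar y$ of integer variables. This is the variadic setting of [16], without modulo constraints.
- **MOD:** linear inequalities over two integer variables $x,y$, together with congruences $x\equiv r\pmod q$ and $y\equiv r\pmod q$.
- **BV:** tests of single bits of two bit-vector variables $x,y$, whose lengths are given in unary.

**Model of computation.** Satisfiability is NP-complete in all three logics, so we model the solver as an NP oracle. An algorithm is *output-polynomial* if, on every decomposable $\varphi$, it returns a decomposition in time polynomial in $|\varphi|$ and the length of a shortest decomposition.

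We reduce from the truth of sentences
$$\Psi=\exists u\in\{0,1\}^n\ \forall v\in\{0,1\}^n\ R(u,v),$$
where $R$ is a circuit of size at most $n$ and $n\ge2$. This problem is $\Sigma_2^p$-complete [20]. Adding unused variables lets us assume that $n$ is large. A *refutation* of $u$ is a string $v$ with $\neg R(u,v)$, and a *witness* is a string $u$ with no refutation.

## 3 Hardness of decomposition

Fix $\Psi$ and an integer $c\ge1$, which controls the gap. In this section and the next, *polynomial* means polynomial in $n$ and $c$. Put $k=21c$, and let $L$ be the least power of $4$ with
$$L>25nk.$$
Let $\mathbb F$ be the field with $L$ elements. The $L^2$ elements of $S=\mathbb F\times\mathbb F$ are called *slots*.

### 3.1 Almost opposite configurations

Each slot will hold a point of the diamond
$$Q=\{q\in\mathbb Z^2 : |q[1]|+|q[2]|=L\}.$$
Its $4L$ points form a cycle in which neighbours are at distance $1$ in the maximum norm, and $Q=-Q$.

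**Definition 1.** A *configuration* is an element $a\in Q^S$. For two configurations $a,a'$, the *weight* of slot $i$ is $\omega_i=\|a_i+a'_i\|_\infty$. The configurations are *almost opposite* if
$$\sum_{i\in S}\omega_i^2\le 25kL^2 .$$

Almost opposite configurations are distinct. Indeed, $a=a'$ gives $\omega_i\ge L$ in every slot, and $L^4>25kL^2$.

**Lemma 1.** *Every set $F\subseteq Q^S$ of density at least $2^{-k}$ contains two almost opposite configurations.*

*Proof.* We use Gaussian concentration in the following form [19]. If $\gamma$ is the standard Gaussian measure and $G,G'$ are measurable sets at Euclidean distance $\Delta$, then $\gamma(G)\gamma(G')\le e^{-\Delta^2/4}$.

List $Q$ along its cycle as $q_0,\dots,q_{4L-1}$. Let $\Phi$ be the standard normal distribution function, and put $\rho(g)=q_{\lfloor4L\Phi(g)\rfloor}$. The map $\rho$ sends a standard Gaussian to the uniform distribution on $Q$. Since $\Phi'\le1/\sqrt{2\pi}$,
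$$\|\rho(g)-\rho(g')\|_\infty\le \frac{4L}{\sqrt{2\pi}}\,|g-g'|+1 .$$

Apply $\rho$ coordinatewise to $\mathbb R^S$. The preimages of $F$ and $-F$ each have measure at least $2^{-k}$, so their distance satisfies $\Delta^2\le8k\ln2<2\pi k$. Choose $g,g'$ in the respective preimages with $\|g-g'\|_2\le\sqrt{2\pi k}$. Then $a=\rho(g)$ and $a'=-\rho(g')$ both lie in $F$. By the triangle inequality,
$$\|\omega\|_2\le4L\sqrt k+\sqrt{|S|}\le5L\sqrt k .\qquad\square$$

### 3.2 Half-space tests

A *test* is an inequality
$$\sum_{i\in T}\sigma_i\,a_i[\kappa_i]\ge\theta,$$
where $T$ is a set of at most $L$ slots, $\sigma_i\in\{-1,1\}$, $\kappa_i\in\{1,2\}$ and $\theta\in\mathbb Z$. If two configurations pass the same test, adding the two inequalities gives
$$\sum_{i\in T}\omega_i\ge2\theta.\tag{1}$$

For $u\in\{0,1\}^n$, let $f_u(Y)=\sum_{j=1}^n u_jY^{j-1}\in\mathbb F[Y]$. Its graph $T_u=\{(y,f_u(y)):y\in\mathbb F\}$ is a set of $L$ slots.

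**Definition 2.** The string $u$ is *live* for $(a,a')$ if $\sum_{i\in T_u}\omega_i\ge L^{3/2}$.

We use a large family of tests $\mathcal H_*$, and a small family $\mathcal H_u$ for each $u$.

- Fix a set $T_*$ of $25k+1$ slots. The family $\mathcal H_*$ consists of all $4^{25k+1}$ tests with $T=T_*$ and $\theta=|T_*|L/2$.
- Fix the $L\times L$ Sylvester–Hadamard matrix, with columns indexed by $\mathbb F$. The family $\mathcal H_u$ consists of the $4L$ tests
$$\sigma\sum_{y\in\mathbb F}h_y\,a_{(y,f_u(y))}[\kappa]\ \ge\ L^{3/2}/2,$$
where $h$ is a row of the matrix, $\sigma\in\{-1,1\}$ and $\kappa\in\{1,2\}$.

**Lemma 2.**

1. *Every configuration passes a test of $\mathcal H_*$. Two configurations that pass the same one are not almost opposite.*
2. *Every configuration passes a test of $\mathcal H_u$. If two configurations pass the same one, then $u$ is live for them.*

*Proof.* (1) Every point of $Q$ has a coordinate of absolute value at least $L/2$. Choosing $\kappa_i$ and $\sigma_i$ accordingly gives a test that $a$ passes. If $a'$ passes the same test, then (1) and Cauchy–Schwarz give
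$$\sum_{i\in T_*}\omega_i^2\ge|T_*|L^2>25kL^2.$$

(2) For some $\kappa$, the vector $z=(a_i[\kappa])_{i\in T_u}$ has $\|z\|_1\ge L^2/2$, hence $\|z\|_2\ge L^{3/2}/2$. The $L$ rows of the Hadamard matrix satisfy $\sum_h\langle h,z\rangle^2=L\|z\|_2^2$. So some row has $|\langle h,z\rangle|\ge\|z\|_2$, and $a$ passes the test given by this row and the right sign. The second claim is (1). $\square$

There are $2^n$ candidates $u$, but few are live for an almost opposite pair.

**Lemma 3.** *Given two almost opposite configurations, the strings that are live for them can be listed in polynomial time.*

*Proof.* We use the weighted polynomial reconstruction algorithm of Guruswami and Sudan [15]. Its input is a set of distinct points of $\mathbb F^2$ with nonnegative integer weights $\omega_i$, a degree bound $n$, and a threshold $\tau>\sqrt{n\sum_i\omega_i^2}$. It lists all polynomials of degree at most $n$ whose graph has weight at least $\tau$. It runs in deterministic time polynomial in $n$, $|\mathbb F|$ and $\sum_i\omega_i$.

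Here $n\sum_i\omega_i^2\le25nkL^2<L^3$, so we may take $\tau=L^{3/2}$. We keep the listed polynomials of the form $f_u$. $\square$

### 3.3 The target relation

By Lemma 3, the following procedure runs in nondeterministic polynomial time.

> **Algorithm 1.** On input of two configurations $a,a'$:
>
> 1. Fail unless $a$ and $a'$ are almost opposite.
> 2. List the live strings $u$.
> 3. For each of them, guess $v$, and fail unless $v$ refutes $u$.
> 4. Succeed.

The Cook–Levin construction gives, in polynomial time, a 3-CNF $\mathrm{Check}(a,a',w)$. Its variables are the bits of the coordinates of $a,a'$ and $W\ge1$ further bits $w$. For configurations $a,a'$, some $w$ satisfies it exactly when Algorithm 1 can succeed.

Every slot will carry its own string $w$, split between the two sides. Put
$$b=3\lceil\log(2L^2W)\rceil,\qquad m=L^2(W+2).$$
Choose a prime $p$ with $2^{b+1}<p<2^{b+2}$, and let $I=[-(p-1)/2,(p-1)/2]$. Both $m$ and $p$ are polynomial, $p\ge6m$, and $I$ contains $[-L^2,L^2]$ and $[0,2^b-1]$.

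We write points of $I^m$ as $\bar x=(a,s)$ and $\bar y=(a',s')$. Here $a$ has two coordinates per slot, and $s$ has one coordinate $s_{i,e}$, called a *share*, for each $(i,e)\in S\times[1,W]$. Reading shares modulo $2^b$ as strings of $b$ bits, define $w_i\in\{0,1\}^W$ by
$$w_i[e]=\langle s_{i,e},s'_{i,e}\rangle \bmod 2 .$$

**Definition 3.** A pair $(\bar x,\bar y)\in I^m\times I^m$ belongs to $\mathrm{Err}$ if, for some slot $i$,

- (E1) $a_i\notin Q$ or $a'_i\notin Q$; or
- (E2) $a_i\ne a'_i$ and some clause of $\mathrm{Check}(a,a',w_i)$ is false.

The *target relation* is
$$X=\mathrm{Err}\cup\{(\bar x,\bar y)\in I^m\times I^m:a=a'\}.$$
Pairs of $I^m\times I^m$ outside $X$ are *rejected*.

In (E2), a coordinate of $a$ or $a'$ outside $[-L,L]$ is read as $0$. This choice does not affect $\mathrm{Err}$, since (E1) then applies.

For a fixed slot and clause, (E2) involves at most ten coordinates: four for $a_i\ne a'_i$ and at most two per literal. Thus $\mathrm{Err}$ is a union of polynomially many conditions on at most ten coordinates each. Every such condition is a union of at most $p^{10}$ cubes, and these can be listed in polynomial time.

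For a family $\mathcal H$ of tests, identify each test with the set of points of $I^m$ that pass it, and put
$$X[\mathcal H]=\mathrm{Err}\cup\bigcup_{H\in\mathcal H}H\times H .$$

**Lemma 4.**

1. *In a rejected pair, $a$ and $a'$ are almost opposite configurations, and no witness is live for them.*
2. *$X[\mathcal H_*]=X$.*
3. *For every $u$ we have $X\subseteq X[\mathcal H_u]$, and $u$ is live for every pair in $X[\mathcal H_u]\setminus X$.*
4. *If $u$ is a witness, then $X[\mathcal H_u]=X$.*

*Proof.* In a rejected pair, $a$ and $a'$ are configurations that differ in some slot $i$. Since (E2) fails, $\mathrm{Check}(a,a',w_i)$ holds. Hence Algorithm 1 can succeed, which gives item 1.

A pair in $X\setminus\mathrm{Err}$ has the same configuration on both sides. By Lemma 2, it lies in $X[\mathcal H_*]$ and in every $X[\mathcal H_u]$. A pair in $X[\mathcal H]\setminus X$ is rejected, and its two configurations pass a common test of $\mathcal H$. For $\mathcal H_*$ this contradicts item 1 and Lemma 2. For $\mathcal H_u$ it makes $u$ live. This proves items 2 and 3, and item 4 follows from items 1 and 3. $\square$

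### 3.4 Width analysis

It remains to show that $X$ has large width when $\Psi$ is false. A product could try to avoid rejected pairs by restricting the shares so that some clause always fails. The next lemma says that a dense product can do this in only a few slots. It is essentially due to Göös et al. [13], and we prove it in Appendix A.

Let $\Omega=[0,2^b-1]^{S\times[1,W]}$.

**Lemma 5.** *To each set $A\subseteq\Omega$ of density at least $2^{-c}$ one can assign a set $\mathrm{Fix}(A)$ of at most $10c/b$ slots, with the following property. For any two such sets $A,B$ and any $w\in\{0,1\}^W$, there are $s\in A$ and $s'\in B$ such that $w_i=w$ for every slot $i\notin\mathrm{Fix}(A)\cup\mathrm{Fix}(B)$.*

Let $\mu$ be the distribution of $((a,s),(a,s'))$, where $a\in Q^S$ and $s,s'\in\Omega$ are uniform and independent. It is supported on $X$.

**Lemma 6.** *If $\Psi$ is false, every product $A\times B\subseteq X$ has $\mu(A\times B)<2^{1-c}$. Hence $X$ has width greater than $2^{c-1}$.*

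*Proof.* Suppose that $\mu(A\times B)\ge2^{1-c}$. We find a rejected pair in $A\times B$.

For a configuration $a$, let $A_a=\{s\in\Omega:(a,s)\in A\}$, and define $B_a$ likewise. Then $\mu(A\times B)$ is the average over $a$ of the product of the densities of $A_a$ and $B_a$. So the set $F_0$ of configurations for which this product is at least $2^{-c}$ has density at least $2^{-c}$.

For $a\in F_0$, both $A_a$ and $B_a$ have density at least $2^{-c}$. Let
$$J(a)=\mathrm{Fix}(A_a)\cup\mathrm{Fix}(B_a),$$
a set of at most $20c/b$ slots. Classify $a$ by the set $J(a)$ together with the values of $a$ on it. There are $L^2\cdot 4L$ ways to choose a slot and a value, and $4L^3+1\le2^b$. The number of classes is therefore at most
$$(4L^3+1)^{20c/b}\le2^{20c}.$$
Some class $F$ has density at least $2^{-21c}=2^{-k}$ in $Q^S$. Write $J$ for its common set of slots.

By Lemma 1, $F$ contains almost opposite configurations $a,a'$. They are distinct, and they agree on $J$. Since $\Psi$ is false, every live string has a refutation. Hence $\mathrm{Check}(a,a',w)$ holds for some $w$.

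Both $\mathrm{Fix}(A_a)$ and $\mathrm{Fix}(B_{a'})$ lie in $J$. Lemma 5 gives $s\in A_a$ and $s'\in B_{a'}$ with $w_i=w$ for all $i\notin J$, and so for all $i$ with $a_i\neq a'_i$. The pair $((a,s),(a',s'))$ belongs to $A\times B$, satisfies neither (E1) nor (E2), and has $a\ne a'$. It is rejected. $\square$

Lemmas 4 and 6 together give the gap.

**Theorem 1 (LIN).** *There is $\delta>0$ such that, given a decomposable LIN formula of length $N$, it is $\Sigma_2^p$-hard to distinguish the following cases:*

1. *the formula has a decomposition of length at most $N$;*
2. *its width is at least $2^{N^\delta}$.*

*Proof.* Take $c=n+1$. We can write a formula for $X$ in polynomial time, using the cubes of $\mathrm{Err}$, the equations $a=a'$, and the bounds defining $I$. It is decomposable because $X$ is finite.

If $\Psi$ has a witness $u$, then $X=X[\mathcal H_u]$. This is a union of polynomially many cubes and $4L$ products of tests. So $X$ has a decomposition whose length is bounded by a fixed polynomial in $n$. If $\Psi$ is false, the width exceeds $2^n$.

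Pad the formula with trivial conjuncts until its length $N$ reaches that polynomial. As $N=n^{O(1)}$, we have $n\ge N^\delta$ for a constant $\delta>0$. $\square$

## 4 Extensions

We now pack each block into a single variable. We then remove the restriction to one fixed partition of the variables.

### 4.1 Two variables

Let $p_1,\dots,p_m$ be the first $m$ primes that are at least $p$. They are polynomially bounded. Let $r$ be least with $2^r\ge p_1\cdots p_m$, and put $G=[2^r,2^{r+1}-1]$. For $x\in G$, define $\mathrm{dec}(x)\in I^m$ by letting its $j$-th coordinate be the element of $I$ congruent to $(x\bmod p_j)$ modulo $p$. By the Chinese remainder theorem, $\mathrm{dec}$ is onto. A similar encoding is used in [16].

For $Y\subseteq I^m\times I^m$, put
$$\widehat Y=\{(x,y)\in G^2:(\mathrm{dec}(x),\mathrm{dec}(y))\in Y\}.$$

**Theorem 2 (MOD and BV).** *Theorem 1 also holds for MOD formulas and for BV formulas.*

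*Proof.* Images and preimages of products under $\mathrm{dec}\times\mathrm{dec}$ are products. Since $\mathrm{dec}$ is onto, $\widehat X$ and $X$ have the same width.

For $x\in G$, any condition on the $j$-th coordinate of $\mathrm{dec}(x)$ is a disjunction of at most $p_j$ congruences. So each cube becomes a product of polynomial length, and $a=a'$ becomes a formula of polynomial length.

A test compares a constant with a sum of at most $L$ integers. Each bit of each summand is a condition on one coordinate. Iterated addition and comparison have uniform circuits of logarithmic depth, hence formulas of polynomial length that can be built in polynomial time. So each test becomes a formula in $x$ alone, of polynomial length. The proof of Theorem 1 now applies to $\widehat X$.

For BV, decode each coordinate from its own group of $\lceil\log p\rceil$ bits, reduced modulo $p$. The argument is the same. $\square$

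### 4.2 Nested products

A *DNNF* [8] is a circuit of binary $\wedge$ and $\vee$ gates over Boolean literals and constants, in which the two inputs of every $\wedge$ gate mention disjoint sets of variables. It is *structured* if all its $\wedge$ gates split the variables according to one binary tree.

A *nondeterministic ordered binary decision diagram* (nOBDD) is a layered nondeterministic automaton that reads the variables once, in a given order. It translates into a structured DNNF with linear overhead. An NFA with $q$ states that accepts only words of length $\ell$ unrolls into an nOBDD of size $O(q^2\ell)$.

We use the following theorem of Bova, Capelli, Mengel and Slivovsky [4]. If a function has a DNNF of size $t$, its set of models is a union of at most $t$ *balanced products*. A balanced product is a product with respect to some partition of the variables into two parts, each containing at least a third of them. Different products may use different partitions.

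To handle all partitions at once we use a linear code, as is common in multi-partition lower bounds [10]. Identify $I$ with the field $\mathbb F_p$. Take $U=p^4$ Boolean variables $\xi_{z,j}$, for $z\in\mathbb F_p$ and $j\in[1,p^3]$, and put
$$E(\xi)=\sum_{z,j}\xi_{z,j}\,(1,z,\dots,z^{m-1})\in\mathbb F_p^m .$$

**Lemma 7.** *Choose at least $U/3$ of the variables uniformly at random, and fix the others arbitrarily. Then $E(\xi)$ takes each value with probability between $\frac12p^{-m}$ and $\frac32p^{-m}$.*

The proof is in Appendix B. Define a Boolean function of $2U$ variables by
$$g(\xi,\xi')=1\iff(E(\xi),E(\xi'))\in X .$$
A circuit for $g$ can be built in polynomial time.

**Lemma 8.**

1. *Given a family of tests $\mathcal H$ with $X=X[\mathcal H]$, and any variable order, one can build an nOBDD for $g$ in time $|\mathcal H|\cdot\mathrm{poly}(n,c)$.*
2. *If $\Psi$ is false, every DNNF for $g$ has size at least $2^c/18$.*

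*Proof.* (1) Each coordinate of $E(\xi)$ and $E(\xi')$ is a linear form modulo $p$ in the Boolean variables. So each condition making up $\mathrm{Err}$ depends on at most ten such forms.

On a configuration, the left side of a test lies in $[-L^2,L^2]\subseteq I$, and is therefore determined by its residue modulo $p$. Evaluating tests from this residue changes $H\times H$ only on pairs that satisfy (E1). It does not change $X[\mathcal H]$. With this convention, $H\times H$ depends on two linear forms.

An automaton can track ten linear forms, in any variable order, with $p^{10}$ states per layer. The nOBDD guesses one of the conditions and checks it.

(2) Give $(\xi,\xi')$ the mass
$$\nu(\xi,\xi')=2^{-2U}p^{2m}\,\mu(E(\xi),E(\xi')).$$
The measure $\nu$ is supported on the models of $g$. By Lemma 7, its total mass is at least $1/4$.

Let $P$ be a balanced product of models, with parts $V_1,V_2$. Let $\lambda$ and $\lambda'$ be the fractions of the variables $\xi$ and $\xi'$ that lie in $V_1$. Then $2/3\le\lambda+\lambda'\le4/3$. Swapping the parts if necessary, assume $\lambda\ge\lambda'$. It follows that $V_1$ contains at least a third of $\xi$, and $V_2$ contains at least a third of $\xi'$.

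Fix the variables of $\xi$ in $V_2$ and the variables of $\xi'$ in $V_1$. What remains of $P$ is a product of a set of values of $\xi$ and a set of values of $\xi'$. Its image under $E\times E$ is a product $A\times B\subseteq X$. By Lemmas 7 and 6, the average of $\mathbf 1_P\cdot p^{2m}\mu(E(\xi),E(\xi'))$ over the unfixed variables is at most
$$\tfrac94\,\mu(A\times B)<\tfrac94\,2^{1-c}.$$
Averaging over the fixed variables gives $\nu(P)<\frac94 2^{1-c}$. At least $2^c/18$ balanced products are thus needed to cover mass $1/4$. $\square$

**Theorem 3 (DNNF).** *There is $\delta>0$ such that, given a Boolean circuit of size $N$, it is $\Sigma_2^p$-hard to distinguish the following cases:*

1. *its function has an nOBDD of size at most $N$ in every variable order;*
2. *every DNNF for its function has size at least $2^{N^\delta}$.*

*Proof.* Take $c=n+5$ and output the circuit for $g$, padded as in Theorem 1. If $u$ is a witness, apply Lemma 8(1) to $\mathcal H_u$. If $\Psi$ is false, Lemma 8(2) gives size at least $2^n$. $\square$

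## 5 Applications

In this section a *format* is one of the following:

- decompositions in LIN, MOD or BV, where the input is a formula of that logic;
- acyclic NFAs, nOBDDs, structured DNNFs or DNNFs, where the input is a Boolean circuit.

An NFA represents a function by accepting exactly its models, written as words. In every format, well-formedness can be checked in polynomial time, and equivalence with the input is in coNP. Output-polynomial algorithms are defined as in Section 2.

### 5.1 Application to output-polynomial algorithms

**Theorem 4.** *For each format, an output-polynomial algorithm with an NP oracle exists if and only if $\mathrm{PH}=\mathrm P^{\mathrm{NP}}$.*

*Proof.* Suppose that the algorithm exists. Run it on the instance from Theorem 1, 2 or 3, for the polynomial number of steps that it may use when $\Psi$ is true. If $\Psi$ is true, it halts. If $\Psi$ is false and $n$ is large, it has no time to write a correct output. Hence $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. This class is closed under complement, so the hierarchy collapses to it.

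Conversely, consider the question whether the input has a representation of a given unary length that starts with a given prefix. This question is in $\Sigma_2^p$. If $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, we find a shortest representation by trying successive lengths and then extending the prefix. $\square$

For decompositions, the first direction only counts products. It remains valid if the algorithm may write the factors as circuits or as quantified formulas. The same argument shows that a randomized algorithm would give $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$.

Together with [18], this settles monadic decomposition of linear arithmetic in every fixed dimension $d\ge2$. Without modulo constraints, a decomposition of length $\ell$ splits into $\ell^{O(d)}$ cubes, so the algorithm of [18] is output-polynomial. With modulo constraints no algorithm is, unless the hierarchy collapses. The case $d>2$ follows by adding unused variables.

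### 5.2 Application to minimization

The problem remains hard when the input is already in the desired format.

**Theorem 5.** *For each format, deciding whether a given representation has an equivalent one of at most a given size is $\Sigma_2^p$-complete. Moreover, for some $\delta>0$, approximating the minimum size within a factor $N^\delta$ is $\Sigma_2^p$-hard, where $N$ is the input size.*

*Proof.* For membership, guess the smaller representation and check equivalence.

For hardness, output the representation obtained from $X=X[\mathcal H_*]$. For MOD and BV we translate it as in Theorem 2, and for the Boolean formats we use Lemma 8(1). There is a constant $C\ge 1$ such that the following hold for all $c\le n$ and large $n$.

- The representation can be built in time $n^C4^{525c+1}$.
- If $\Psi$ is true, the minimum size is at most $n^C$.
- If $\Psi$ is false, the minimum size is at least $2^{c/2}/n^C$.

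The last bound follows from Lemmas 6 and 8. The square root allows for unrolling an NFA.

Take $c=\lceil6C\log n\rceil$. The reduction runs in polynomial time, and the two cases differ by a factor of at least $n^C=N^{\Omega(1)}$. $\square$

### 5.3 Application to learning

We return to the query model of [18], which follows Angluin [1]. A *membership* query asks whether a point is in the target. A *subset* query asks whether a set is contained in it. An *equivalence* query proposes a hypothesis and receives either confirmation or a shortest counterexample.

We allow subset queries on arbitrary sets and unlimited computation. Hypotheses, including the final output, may be unions of arbitrary products. This covers cubes with any periodic conditions on the individual coordinates.

**Theorem 6 (M+EQ+SUB).** *Every deterministic learner for the subsets of $\mathbb Z^2$ with a MOD decomposition of length at most $\ell$ has a target on which it asks $2^{\ell^{\Omega(1)}}$ queries or uses a hypothesis with $2^{\ell^{\Omega(1)}}$ products.*

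*Proof.* We use an adversary in the style of [2]. Let $R$ be identically false, and take $c=n+1$. The possible targets are the sets
$$Y_u=\widehat{X[\mathcal H_u]},\qquad u\in\{0,1\}^n .$$
They have decompositions of polynomial length, so we can choose $n=\ell^{\Omega(1)}$.

By Lemma 4, $\widehat X\subseteq Y_u\subseteq G^2$ for every $u$. By Lemmas 3 and 4, a point outside $\widehat X$ lies in $Y_u$ for at most $\Lambda$ strings $u$, where $\Lambda$ is polynomial in $n$.

The teacher answers as if the target were $\widehat X$, and discards the strings $u$ that contradict its answers.

- A membership query discards at most $\Lambda$ strings.
- A positive answer to a subset query discards none. A negative answer is justified by one point outside $\widehat X$, so it discards at most $\Lambda$.
- A hypothesis with at most $2^n$ products differs from $\widehat X$ at some point of $G^2$, by Lemma 6. All points of $G^2$ have the same binary length. If the hypothesis contains a shorter point, the teacher returns a shortest one, which is a shortest counterexample for every $Y_u$. Otherwise it returns the point of $G^2$, which discards at most $\Lambda$ strings.

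Treat the final output as one more equivalence query. If all hypotheses have at most $2^n$ products and there are fewer than $2^n/\Lambda$ queries, some $u$ is never discarded. All answers are then valid for $Y_u$, and the output is wrong. $\square$

## 6 Conclusion and future work

We have shown that an SMT solver does not suffice to find a short monadic decomposition when one exists, unless the polynomial hierarchy collapses. The obstruction appears with two variables as soon as modulo constraints are allowed. It applies to products of arbitrary sets, and it persists when products are nested and shared.

Three questions remain open. First, our lower bound does not cover the if-then-else formulas of [22], which can branch on the failure of a product. Our target relation always has a short formula of that kind. Second, our short representations use nondeterminism, so we obtain nothing for deterministic DNNF or for OBDDs with an unknown variable order. Third, our short decompositions use half-spaces. We do not know whether the gap of Theorem 1 remains $\Sigma_2^p$-hard when the first case is required to be a union of few cubes.

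# Appendix

## A Proof of Lemma 5

Let $s$ be uniform in $A$. Call a set $K\subseteq S\times[1,W]$ *heavy* if some value $\zeta$ satisfies
$$\Pr[s_K=\zeta]\ge2^{-0.9b|K|}.$$
The empty set is heavy. Choose an inclusion-maximal heavy set $K$ and such a value $\zeta$. The density of $A$ gives $\Pr[s_K=\zeta]\le2^{c-b|K|}$, so $|K|\le10c/b$. Let $\mathrm{Fix}(A)$ be the set of slots that occur in $K$.

Condition $s$ on $s_K=\zeta$. For every nonempty $T$ disjoint from $K$, each value of $s_T$ now has probability below $2^{-0.9b|T|}$. Otherwise $K\cup T$ would be heavy. Define $K'$ and an independent conditioned variable $s'$ from $B$ in the same way.

Let $D$ be the set of indices outside $K\cup K'$. Take a nonempty $T\subseteq D$, and let $\pi,\pi'$ be the distributions of $s_T,s'_T$. Each has Euclidean norm at most $2^{-0.45b|T|}$. The matrix with entries $(-1)^{\langle z,z'\rangle}$, indexed by strings of $b|T|$ bits, has operator norm $2^{b|T|/2}$. Hence
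$$\Big|\mathbb E\,(-1)^{\sum_{(i,e)\in T}w_i[e]}\Big|\le2^{b|T|/2}\,\|\pi\|_2\,\|\pi'\|_2\le2^{-0.4b|T|}.$$

Since $2^{0.4b}\ge2L^2W$, the sum of these bounds over all nonempty $T\subseteq D$ is at most
$$\Big(1+\frac1{2L^2W}\Big)^{L^2W}-1\le\sqrt e-1<1 .$$
By Fourier inversion, every assignment to the bits $(w_i[e])_{(i,e)\in D}$ has positive probability. In particular, this holds for the assignment $w_i[e]=w[e]$. The set $D$ contains every index whose slot lies outside $\mathrm{Fix}(A)\cup\mathrm{Fix}(B)$, which proves the lemma. $\square$

## B Proof of Lemma 7

Let $V$ be the set of randomly chosen variables. For a nonzero $\chi\in\mathbb F_p^m$, put $\chi(z)=\sum_{j=0}^{m-1}\chi_jz^j$. Then
$$\Big|\mathbb E\,e^{2\pi\mathrm i\langle\chi,E(\xi)\rangle/p}\Big|=\prod_{\xi_{z,j}\in V}\big|\cos(\pi\chi(z)/p)\big| .$$

The polynomial $\chi$ has fewer than $m\le p/6$ roots. So at most $U/6$ variables have $\chi(z)=0$, and at least $U/6$ variables of $V$ have $\chi(z)\ne0$. Each of the latter contributes a factor of at most $\cos(\pi/p)\le e^{-\pi^2/(2p^2)}$. With $U=p^4$, the product is at most
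$$e^{-\pi^2p^2/12}\le\tfrac12p^{-p/6}\le\tfrac12p^{-m}.$$

By Fourier inversion, the probability of any value of $E(\xi)$ differs from $p^{-m}$ by at most the largest of these coefficients. This gives both bounds. $\square$
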